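# Memory Threshold of the Multi-Choice Minority Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minority game with a fixed number $K$ of choices is studied for $N$ frozen players. Each draws one decision table, independently from a common distribution, and never changes it. With random inputs such players cannot beat random guessing. With the true history of the last $M$ minority choices, and the best distribution for the given $N$ and $M$, the typical volatility per player is shown to be of order $(M/K^M)^{2/(K-1)}$, until it reaches order $1/N$. For $N\equiv-1 \pmod K$, perfect coordination becomes possible at $M=\frac{K-1}{2}\log_KN+\log_K\ln N+O(1)$, and it can then be reached from every initial history. For $N\to\infty$ at fixed large $M$, and a prescribed initial history, the optimal exponent is attained by the Potts perceptrons of Ein-Dor, Metzler, Kanter and Kinzel with independent, fixed weights.

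## I. Introduction

The minority game [1] asks how well players who cannot communicate can share a resource when they see only which choices won in the last $M$ rounds. Its basic observable is the volatility as a function of $M$ [2].

Ein-Dor, Metzler, Kanter and Kinzel [3] extended the game to $K$ choices and sought its optimal solution among populations in which no player is singled out. For perceptrons they found a gain over random guessing by a constant factor, which does not depend on $M$ and tends to one for large $K$. Their calculation assumes $M>N$ and replaces the history by a random input, a replacement that changed little in their simulations. The underlying questions remained open: what is the best that statistically identical players can do, and how much is the true history worth to them?

Cavagna [4] argued that the true history is irrelevant. Later work found that it does affect the standard adaptive game [5,6]. For $K=2$, fluctuations of order one, or nearly so, are achieved by players who toss fresh coins and remember their own moves. This takes about $\sqrt N$ rounds with minority announcements [7] and about $\log\log N$ rounds if the attendance is announced [8]; see also [9]. These works analyze particular strategies.

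Here we optimize over all distributions of fixed decision tables, for every $K$. The players learn nothing, and the history is the only quantity that changes. It turns out that the history can measure the accidental imbalance of the population, store the result, and keep rewriting it while the players correct for it. We prove matching bounds on this effect.

Section II defines the model and states the results. Section III treats random inputs, and Section IV bounds the performance of every frozen population. Sections V–VII construct a population that attains the bound. Section VIII turns to perceptrons, and Section IX gives a summary.

## II. The model

There are $N$ players and $K\ge2$ rooms, labelled by $[K]=\{0,\dots,K-1\}$. Put $d=K-1$. In each round every player enters a room, and $N_k$ is the occupation of room $k$. A least occupied room is announced as the minority, with ties broken in any way. The *history* is the word $x\in[K]^M$ of the last $M$ announcements, oldest first.

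Before the game the players draw independent, identically distributed private *seeds*. A *rule* is a map from seeds to rooms. A *frozen population* consists of a seed distribution and one rule for each history. Equivalently, the players hold independent, identically distributed decision tables. The distribution may depend on $N$, $M$ and the desired accuracy.

An example is the perceptron of [3], whose seed is a weight vector $w\in\mathbb R^M$. It enters the room with the largest field
$$h_k(x)=\sum_j w_j\,\delta_{x_j,k}. \tag{1}$$

The imbalance and the volatility per player in a round are
$$\Delta=\max_kN_k-\min_kN_k,\qquad \epsilon^2=\frac1{NK}\sum_k(N_k-N/K)^2 .$$
Up to factors depending on $K$, the volatility equals $\Delta^2/N$, and the lost profit $N/K-\min_kN_k$ equals $\Delta$. We call $\Delta\le1$ *perfect coordination*.

Below, $C$ and $c$ denote positive constants that depend only on $K$. For a target imbalance $1\le D\le\sqrt N$, the control parameter is
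$$\Lambda=\frac{K^M}{M}\left(\frac D{\sqrt N}\right)^{K-1}.$$

**Theorem 1.** For any frozen population, let $f$ be the supremum, over initial histories and tie-breakings, of the upper density of rounds with $\Delta\le D$. Then $\mathbb Ef\le C\Lambda$.

**Theorem 2.** For each $\eta\in(0,1)$ there is a constant $B=B(K,\eta)$ with the following property. Suppose that $N\ge B$ and $\Lambda\ge B$, and that either $D\ge B$ or $N\equiv-1\pmod K$. Then there is a frozen population for which, with probability at least $1-\eta$, at most $7M$ rounds of the infinite game have $\Delta>D$. This holds simultaneously for all initial histories and tie-breakings.

**Theorem 3.** Let $\eta\in(0,1)$, $M\ge M_0(K,\eta)$ and $N\ge N_0(K,\eta,M)$. There are a distribution on $\mathbb R^M$ and an initial history such that perceptrons (1), with fixed weights drawn independently from this distribution, satisfy
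$$\Delta\le\sqrt N\,K^{-(M-4M^{4/5})/(K-1)}$$
in every round after the $M$th, with probability at least $1-\eta$.

The condition $N\equiv-1\pmod K$ is the analogue of the usual odd $N$. For any fixed confidence $1-\eta$, the results say the following.

(a) The optimal time-averaged volatility is of order $(M/K^M)^{2/(K-1)}$, until it reaches order $1/N$.

(b) For $N\equiv-1\pmod K$, the memory needed for perfect coordination is $\frac{K-1}2\log_KN+\log_K\ln N+O(1)$.

(c) In the limit $N\to\infty$, and from a suitable initial history, the optimal volatility of perceptrons (1) with independent weights is $K^{-2M/(K-1)+o(M)}$.

(d) None of these gains survives if the history is replaced by a random input.

In the proofs we allow failure probabilities that are fixed multiples of $\eta$.

## III. The random case

Suppose a rule sends a random seed to room $k$ with probability $p_k$. The occupations are then multinomial, so
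$$\mathbb E\epsilon^2=\frac{K-1}{K^2}+\frac{N-1}K\sum_k\Big(p_k-\frac1K\Big)^2 .$$
The first term is the value for random guessing. An input independent of the seeds selects a rule independently of the seeds, so it cannot improve on this value for any $M$. This proves (d). We also need the corresponding bound in probability.

**Lemma 1.** For every rule and $1\le D\le\sqrt N$, we have $\mathbb P(\Delta\le D)\le C(D/\sqrt N)^d$.

*Proof.* We may assume $N\ge16K^2$. If $\Delta\le D$, every $N_k$ is within $D\le N/(4K)$ of $N/K$.

If some $p_k<1/(2K)$, Hoeffding's inequality bounds the probability by $e^{-cN}$. Otherwise, write the multinomial law as that of $K$ independent Poisson variables conditioned on their sum. Each occupation vector then has probability at most $CN^{-d/2}$, and at most $(3D)^d$ vectors qualify. ∎

## IV. The optimal case

The true history depends on the seeds, so it can settle on words whose rules happen to be well balanced. It cannot, however, visit a typical word more often than once in about $M$ rounds.

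*Proof of Theorem 1.* Let $p(x)\le M$ be the least $p\ge1$ such that $x_{j+p}=x_j$ whenever both are defined. Two visits to $x$ are at least $p(x)$ rounds apart. If $\Delta(x)$ is the imbalance under the rule at $x$, it follows that
$$f\le\sum_x\frac{\mathbf 1\{\Delta(x)\le D\}}{p(x)} .$$
At most $K^p$ words have $p(x)=p$. Since $M/p\le M-p+1$,
$$\sum_x\frac1{p(x)}\le\frac{K^M}M\sum_{j\ge0}(j+1)K^{-j}\le\frac{4K^M}M .$$
Lemma 1 completes the proof. ∎

Take $D$ to be a small multiple of $\sqrt N(M/K^M)^{1/d}$, provided this is at least one. Markov's inequality gives $f\le1/2$ with probability at least $1-\eta$, which is the lower bound in (a). The quantity $K^M/M$ is familiar as the asymptotic maximal number of disjoint cycles in the de Bruijn graph [10].

## V. The search for the balanced state

Let $V$ be $\mathbb R^K$ modulo constant vectors, with norm $\|v\|=\max v_k-\min v_k$. Let $e_k\in V$ be the image of the $k$th unit vector, and put $\rho=K^{1/d}$.

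We must locate an unknown $\theta\in V$ by proposing points $u$ and learning which coordinate of $u-\theta$ is approximately the smallest. With exact answers, this problem arises in learning the valuations of a unit-demand buyer [11] and in extracting the logits of a language model [12]. We need to gain the full factor $\rho$ per query for fixed $K$, despite errors, so we give a complete proof.

**Lemma 2.** There is $C_0=C_0(K)\ge1$ such that for every $n$ one can attach points $u_y\in V$, with $\|u_y\|\le C_0\rho^{1.1n}$, to the words $y$ of length at most $n$ so that the following holds. Let $\|\theta\|<\rho^n/2$ and $y\in[K]^n$. Suppose that for every $t$ the point $u=u_{y_1\dots y_{t-1}}$ satisfies
$$(u-\theta)_{y_t}\le\min_j(u-\theta)_j+(1+\|u-\theta\|)^{2/3}. \tag{2}$$
Then $\|u_y-\theta\|\le C_0$.

*Proof.* The set of possible $\theta$ could become long and thin even as its volume shrinks. We therefore follow the volumes of all its coordinate projections.

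*Constants.* Let $K_1,\dots,K_m$ be positive integers with sum $K$, where $1<m<K$. Convexity gives $K_i\ln K_i\le(K_i-1)K\ln\rho$, strictly if $K_i>1$. Hence the entropy $H$ of $(K_i/K)$ exceeds $(m-1)\ln\rho$. Choose $0<\gamma\le(\ln\rho)/(10K)$ so small that
$$g_m=(m-1)\ln\rho+\gamma(m-1)(K-m)$$
is less than $H$ in all these cases. Next choose $\kappa\in(0,1)$ so small that
$$\Big(\sum_i(K_i/K)^{1/(1-\kappa)}\Big)^{1-\kappa}\le e^{-\kappa g_m}. \tag{3}$$
This is possible because the left side is $e^{-\kappa H+O(\kappa^2)}$. For $m=K$, (3) is an equality.

We have $g_1=0$ and $g_m\le\ln K$. The increments $\beta_m=g_m-g_{m-1}$ lie in $[0.9\ln\rho,\,1.1\ln\rho]$ and satisfy $\beta_{m+1}=\beta_m-2\gamma$.

*Cells.* A *cell* is a bounded set $P\subset V$ defined by strict inequalities $\theta_i-\theta_j<c_{ij}$. For nonempty $P$, let $W_{ij}$ be the length of the range of $\theta_i-\theta_j$ on $P$. These widths form a metric on $[K]$. Write $W(j,S)=\min_{i\in S}W_{ij}$.

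For $i\in S\subset[K]$, let $v_S(P)$ be the volume of the projection $\{(\theta_j-\theta_i)_{j\in S\setminus i}:\theta\in P\}$. It does not depend on $i$, and it equals one if $|S|=1$.

We use three standard facts about a convex body in $\mathbb R^m$, each obtained by comparison with a cone:

- The centroid is at least $1/(m+1)$ of the width away from each supporting hyperplane.
- The mean of a nonnegative concave function is at least $1/(m+1)$ of its supremum.
- A slab occupying a fraction $\alpha$ of the width contains at most a fraction $m\alpha$ of the volume.

For $j\notin S$ we claim that
$$K^{-2}\,W(j,S)\,v_S\le v_{S\cup j}\le W(j,S)\,v_S. \tag{4}$$
The projection to $S\cup j$ lies over the projection to $S$, with fibres of length at most $W(j,S)$. This gives the upper bound.

For the lower bound, let $z$ be the centroid of $P$. It satisfies each defining inequality with slack at least $W_{ii'}/K$. The vector $\phi_i=W(i,S)$ vanishes on $S$ and obeys $|\phi_i-\phi_{i'}|\le W_{ii'}$. Thus $z+t\phi\in P$ for $|t|<1/K$, and one fibre has length at least $2W(j,S)/K$. Fibre length is concave, so (4) follows.

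*The potential.* When $s$ queries remain, put
$$X_S(P,s)=v_S(P)e^{-sg_{|S|}},\qquad\Psi_s(P)=\sum_{|S|\ge2}X_S(P,s)^\kappa,$$
with $\Psi_s(\emptyset)=0$. Let $\delta_s=\rho^{3s/4}$. The answer $k$ to the query $u$ leaves the cell
$$P_k(u)=\{\theta\in P:(u-\theta)_k<(u-\theta)_j+\delta_s\text{ for all }j\}.$$
We show that if $\Psi_s(P)\le2^K$, then for every $u$
$$\frac1K\sum_k\Psi_{s-1}(P_k(u))\le\Psi_s(P)+Ce^{-\kappa\gamma s/2}. \tag{5}$$

The hypothesis gives $X_S\le C$ for all $S$. A set $S$ with $X_S<e^{-\gamma s/2}$ contributes at most $Ke^{-\kappa\gamma s/2}$ to the left side of (5). Consider any other set $S$, of size $m\ge2$. For $j\notin S$ and distinct $i,i'\in S$, (4) gives
$$W(j,S)\le K^2\frac{v_{S\cup j}}{v_S}\le Ce^{s(\beta_m-3\gamma/2)},\qquad W_{ii'}\ge\frac{v_S}{v_{S\setminus i}}\ge ce^{s(\beta_m-\gamma/2)} .$$
With $r=\max_jW(j,S)$, it follows that $(r+\delta_s)/W_{ii'}\le Ce^{-\gamma s}$.

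Assign every room to a nearest element of $S$, and let $K_i$ be the number of rooms assigned to $i$. Let $u_i'$ be the minimum of $u_k-z_k+z_i$ over these rooms $k$. For $k$ assigned to $i$, the difference $\theta_k-\theta_i$ stays within $r$ of $z_k-z_i$ on $P$. The projection of $P_k(u)$ to $S$ therefore lies in the part $Q_i$ of the projection of $P$ on which
$$u_i'-\theta_i<u'_{i'}-\theta_{i'}+2r+\delta_s\qquad\text{for all }i'\in S .$$
On $Q_i\cap Q_{i'}$ the difference $\theta_i-\theta_{i'}$ is confined to an interval of length $4r+2\delta_s$. By the slab bound, the relative volumes $q_i$ of the sets $Q_i$ satisfy $\sum q_i\le1+Ce^{-\gamma s}$. Hölder's inequality and (3) now give
$$\frac1K\sum_kX_S(P_k(u),s-1)^\kappa\le X_S^\kappa\,e^{\kappa g_m}\sum_i\frac{K_i}Kq_i^\kappa\le X_S^\kappa\Big(\sum_iq_i\Big)^\kappa .$$
Summing over $S$ proves (5).

*The query.* Let $W=\max W_{ij}$, so that $W\le C\rho^{1.1s}$. For a probability vector $a$ on $[K]$, put $u(a)=z-K(W+\delta_s)a$. Let $F_k$ be the set of $a$ for which $\Psi_{s-1}(P_k(u(a)))$ is at most the right side of (5).

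The sets $F_k$ cover the simplex, by (5). They are closed, because the strict inequalities and Fatou's lemma make each projected volume lower semicontinuous in $a$. Also, $F_k$ contains the face $a_k=0$, where $P_k(u(a))$ is empty.

These sets have a common point, by a form of the Knaster–Kuratowski–Mazurkiewicz lemma. Indeed, otherwise the normalized distances to the $F_k$ would map the simplex continuously into its boundary while preserving every face, which is impossible. We query $u(a)$ at a common point. The bound in (5) then holds for each answer separately.

*Induction.* Start with $P=\{\|\theta\|<\rho^n/2\}$. All $X_S\le1$, so $\Psi_n(P)\le2^K-1$. The chosen query satisfies $\|u-\theta\|\le C\rho^{1.1s}$ on the current cell.

Fix $s_0=s_0(K)$ so that the errors in (5) sum to at most one over $s>s_0$, and so that $(1+C\rho^{1.1s})^{2/3}<\delta_s$ for $s>s_0$. Then $\Psi_s\le2^K$ down to $s=s_0$, and every answer obeying (2) keeps $\theta$ in the cell.

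Once $s\le s_0$, the cell has diameter at most a constant. We use one of its points for all remaining words. If a cell is empty, we use $0$. The bound on $\|u_y\|$ follows from the bound on the queries. ∎

## VI. The response of the players

Let the seeds be uniform in $[0,1)$. Represent an *offset* $u\in V$, with $\|u\|\le N/K$, by the vector with sum zero. Cut $[0,1)$ into consecutive intervals of lengths $1/K+u_k/N$, and send the $k$th interval to room $k$. Denote the resulting occupation vector by $\mathbf N(u)$.

**Lemma 3.** There is $L=L(K,\eta)\ge1$ such that, with probability at least $1-\eta$, some $\theta\in V$ with $\|\theta\|<L\sqrt N$ satisfies
$$\|\mathbf N(u)-(u-\theta)\|\le L(1+\|u-\theta\|)^{2/3}$$
for all offsets $u$.

*Proof.* Let $Y_1<\dots<Y_N$ be the seeds multiplied by $N$, and set $Y_0=0$, $Y_{N+1}=N$. For $0<k<K$ put $j_k=\lceil kN/K\rceil$ and $\xi_k=Y_{j_k}$. Put $\xi_0=0$, $\xi_K=N$ and $\theta_k=\xi_{k+1}-\xi_k-N/K$. Since $\mathbb E(\xi_k-kN/K)^2\le CN$, Chebyshev's inequality gives the bound on $\theta$.

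For $m=|j-j_k|$, the variable $|Y_j-\xi_k|$ has the law of $Y_m$. For $A\ge1$, the binomial Chernoff bounds give
$$\mathbb P(|Y_m-m|>Am^{2/3})\le2e^{-Am^{1/3}/4}.$$
A union bound shows that, for large $A$ and outside probability $\eta/2$,
$$|Y_j-\xi_k-(j-j_k)|\le A|j-j_k|^{2/3}\qquad\text{for all }j,k .$$

Let $F(t)$ count the scaled seeds below $t$, and put $m=F(t)-j_k$. Since $Y_{F(t)}\le t\le Y_{F(t)+1}$, we get $|t-\xi_k-m|\le1+A(|m|+1)^{2/3}$. In particular, $|m|$ is at most $2|t-\xi_k|$ plus a constant. Hence, for some $A'$ depending on $A$,
$$|F(t)-kN/K-(t-\xi_k)|\le A'(1+|t-\xi_k|)^{2/3}.$$
The $k$th scaled cut point of the offset $u$ is $\xi_k+\sum_{l<k}(u_l-\theta_l)$. Subtracting the estimates at consecutive cut points proves the lemma. ∎

For any unit $\lambda\ge L^3$ it follows that
$$\|\mathbf N(u)-(u-\theta)\|\le\lambda\Big(1+\frac{\|u-\theta\|}\lambda\Big)^{2/3}\le\lambda+\tfrac23\|u-\theta\|. \tag{6}$$
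Thus, in units of $\lambda$, every announcement obeys (2).

The players can also dictate the announcement:
$$\text{if }\|u-\theta\|\le r\text{ and }r\ge\lambda,\text{ then the offset }u-9re_k\text{ makes }k\text{ the unique minority.} \tag{7}$$
Indeed, (6) gives $N_j-N_k\ge8r-\lambda-20r/3>0$ for $j\ne k$.

A *plan* is a list of $K$ rules. It *passes* if, for every $k$, room $k$ is least occupied under the $k$th rule. It *works* if all these minorities are unique.

**Proposition 4.** There is $B_1=B_1(K,\eta)$ with the following property. Let $N\ge B_1$, and suppose that either $B_1\le D\le\sqrt N$, or $D=1$ and $N\equiv-1\pmod K$. Then there is $n$ with
$$K^n\le B_1(\sqrt N/D)^d,$$
together with a search rule for each word of length less than $n$, a plan for each word of length $n$, and one further *forcing plan*, such that with probability at least $1-\eta$:

1. The forcing plan works.
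2. Every word of length $n$ that can be produced by playing the search rules, starting from the empty word, has a plan that works.
3. If the plan of any word passes, all its rules give $\Delta\le D$.

*Proof.* Given $L^3\le\lambda\le\sqrt N$, let $n_0$ be the least integer with $\lambda\rho^{n_0}/2\ge L\sqrt N$. Play the offsets $\lambda u_y$ of Lemma 2. After $n_0$ rounds they yield an estimate $\hat u$ with $\|\hat u-\theta\|\le C_0\lambda$. By (7), the offsets $-9L\sqrt Ne_k$ form a forcing plan. All offsets in this proof have norm $O(N^{0.55})$, so they are available for large $N$.

*Large $D$.* Put $\lambda=D/(108C_0)$, $a=9C_0\lambda$ and $n=n_0$. The plan of a word consists of the offsets $\hat u-ae_k$. Property 2 follows from (7).

Suppose the plan of an arbitrary word passes, and let $b=\|\hat u-\theta\|$. Take $k$ with $(\hat u-\theta)_k$ largest, and compare room $k$ with the room where $\hat u-\theta$ is smallest. Under the $k$th rule, (6) gives
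$$0\ge b-a-\lambda-\tfrac23(a+b),$$
so $b\le6a$. Every rule of the plan then has $\Delta\le\frac53(a+b)+\lambda\le12a=D$.

*The case $D=1$.* Write $N=Kq+K-1$ and take $\lambda=L^3$. The search gives $\|\mathbf N(\hat u)\|\le3C_0\lambda$.

Add to each seed an independent *tag*, which takes each value $1,\dots,J$ with probability $J^{-2/3}/N$ and is otherwise absent. For a large constant $J$, the following hold outside probability $\eta$:

- No tag has two holders. The expected number of such coincidences is at most $J^{-1/3}$.
- The middle third of each interval $[k/K,(k+1)/K)$ contains at least $3C_0\lambda$ tagged players. Their number is binomial with mean $J^{1/3}/(3K)$.

Each middle third stays in its own room under $\hat u$. So the number $m_k$ of untagged players in room $k$ is at most $\min_j\mathbf N(\hat u)_j\le q$.

From now on untagged players follow $\hat u$. Tagged players follow a *placement*, which is a map from tags to rooms. We play all $K^J$ placements in turn, so $n=n_0+K^J$.

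A *scenario* specifies numbers $m_k\le q$ and a set of singly held tags, with $N$ players in total. Choose a scenario consistent with the $K^J$ announcements. One exists, since the true scenario is consistent. In the chosen scenario some placement $\pi_0$ gives the occupations $(q,q+1,\dots,q+1)$, and it puts a held tag $j_k$ in each room $k\ne0$. Obtain $\pi_k$ from $\pi_0$ by moving $j_k$ to room $0$. The plan is $(\pi_0,\dots,\pi_{K-1})$. Words with no consistent scenario receive any plan of this form.

In the chosen scenario $\pi_k$ makes $k$ the unique minority. The recorded answer to $\pi_k$ was therefore $k$, so the plan passes in reality.

It remains to show that every passing plan of this form works and has $\Delta=1$. Let $E_k=N_k-N_0\ge0$ under $\pi_0$, and let $t_k\in\{0,1\}$ be the true number of holders of $j_k$. Passing under $\pi_k$ gives $E_k\le2t_k$, and $E_k\le E_l+1$ for all $l\neq0$. The sum of the $E_k$ lies in $[0,2K-2]$ and is congruent to $-1$ modulo $K$, so it equals $K-1$.

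The $K-1$ integers $E_k$, $k\ne0$, thus have mean one and differ by at most one. Hence $E_k=t_k=1$. Each $\pi_k$ puts $q$ players in room $k$ and $q+1$ in every other room. ∎

This also determines the optimal learning time of players with independent, identically distributed seeds who may use all past announcements. In round $t+1$ they use one of $K^t$ rules, so Lemma 1 gives $\mathbb P(\Delta\le1)\le CK^tN^{-d/2}$. For $N\equiv-1\pmod K$, perfect coordination with fixed confidence therefore takes $\frac{K-1}2\log_KN+O(1)$ rounds.

## VII. The dynamics which attain the optimal solution

Frozen players must keep the result of the search in the history itself. We mark the start of the record by a run of zeros, as in prefix-synchronized codes [13]. A false record will be erased, so the dynamics are self-stabilizing in the sense of [14]. De Bruijn sequences were used for a three-player minority game with bounded recall in [15].

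*Proof of Theorem 2.* If $D<B_1$, replace $D$ by $1$, which changes $\Lambda$ by a bounded factor. Apply Proposition 4 and assume that its three properties hold. Put $\ell=\lceil\log_KM\rceil+\ell_0$, where $\ell_0\ge4$ is a constant. If $B\ge B_1^{\,K}K^{\ell_0+K+6}$, then $M\ge n+\ell+K+5$.

At most $nK^{n-\ell+2}\le K^{n+2-\ell_0}$ words of length $n$ contain $\ell-2$ consecutive zeros. If the search can produce one of them, the first rule of its plan has $\Delta\le D$. By Lemma 1 this has probability at most $CB_1K^{2-\ell_0}$. Choose $\ell_0$ to make this less than $\eta$, and exclude the event.

*The tables.* Call $y\in[K]^n$ *allowed* if all symbols after its first occurrence of $\ell-2$ consecutive zeros, if there is one, equal $1$. For allowed $y$, define the code word
$$c(y)=0^\ell\;\;1\,0\,1\,2\cdots(K-1)\;\;y\;\;1^a\;\;z\,z'\,1 .$$
Here $a\ge1$ makes the length $M$. The check symbols $z,z'$ make the sum over even positions and the sum over odd positions both vanish modulo $K$. The initial run $0^\ell$ is the *marker*. All other runs of zeros have length at most $\ell-2$, so any rotation of $c(y)$ determines $y$.

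We assign rules to three disjoint classes of histories.

- A *search history* is $0^{M-|v|}v$, where $0^\ell v$ is a proper prefix of a code word. It begins with at least $\ell+1$ zeros. If the next symbol is determined by $v$, write it with the forcing plan. Otherwise play the search rule for the part of $y$ recorded in $v$.
- A *code history* is a rotation of some $c(y)$. If its oldest symbol is $k$, play the $k$th rule of the plan of $y$. The announcement $k$ produces the next rotation. Any other announcement is an *error*.
- All other histories are *free*. If at most $3M$ announcements can lead through free histories to $0^M$, force the first announcement of a shortest such sequence. Otherwise force $0$.

From $0^M$ the game reaches, in $M$ rounds, a code word whose plan works. It then rotates this word forever, with $\Delta\le D$.

*Recovery from an error.* We show that the history after any error is free, and has a path of length at most $3M$ through free histories to $0^M$.

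View the history as a circular tape with positions $1,\dots,M$ and a head at the oldest symbol. A round overwrites that symbol and advances the head. Suppose that the tape holds $c(y)$ and an error occurs at position $p$.

The new history is not a search history, since its first $\ell+1$ symbols are cyclically consecutive symbols of $c(y)$. It is not a code history either. If $p\le\ell$, it has no marker. If $p>\ell$, its marker would have to occupy positions $1,\dots,\ell$, and the check sum containing $p$ fails.

Every search or code history other than $0^M$ contains $0^\ell10$ cyclically. We use this to reach $1^M$ through free histories within $2M$ rounds.

- If $p\le\ell$, write ones. The tape never contains $\ell$ consecutive zeros.
- If $p=\ell+1$, write ones. From the first step on, positions $\ell+2$ and $\ell+3$ hold ones, and any $\ell$ consecutive zeros end at position $\ell$ or $\ell+1$. Hence $0^\ell10$ does not occur.
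- If $p>\ell+1$, write $1$ at position $p+1$ and copy the symbols up to position $M$, omitting both steps if $p=M$. During these steps the check sum containing $p$ stays wrong and there is no run of $\ell+1$ zeros. Then write ones. Any run of zeros through $p$ has length at most $\ell-1$, so no $\ell$ consecutive zeros remain once position $1$ is overwritten.

Finally write $M$ zeros. The histories $1^j0^{M-j}$ with $j\ge1$ are free: they begin with $1$ and have at most one run of zeros, whereas a code word has at least two.

*Counting rounds.* From an arbitrary history, at most $M$ forced zeros lead to a search history, a code history, or a free history with a short path to $0^M$. A search history leads to a code history within $M$ rounds.

If the plan of that code history passes, all rounds have $\Delta\le D$ until an error occurs, if one ever does. If it does not pass, an error occurs within $M$ rounds, because every symbol appears in the code word.

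Recovery takes at most $3M$ rounds, and the final search takes $M$. Altogether at most $7M$ rounds have $\Delta>D$. ∎

## VIII. The perceptron case

A perceptron (1) treats all room labels alike and realizes only a small fraction of the decision tables. We first show that mixtures of perceptrons produce arbitrary offsets if biases are allowed. We then obtain the biases from the history.

A *biased perceptron* on $[K]^m$ is a map
$$\sigma(x)=\arg\max_k\Big(b_k+\sum_pw_p\delta_{x_p,k}\Big)$$
whose maximum is unique for every $x$.

**Lemma 5.** Every function $u:[K]^m\to V$ is a finite sum $u(x)=\sum_\alpha c_\alpha e_{\sigma_\alpha(x)}$, with $c_\alpha\ge0$ and biased perceptrons $\sigma_\alpha$.

*Proof.* Let $\mathcal C$ be the cone of such sums. We use induction on $m$. The case $m=0$ holds because $\sum_ke_k=0$ in $V$. For $m\ge1$, the induction hypothesis shows that $\mathcal C$ contains the linear span $\mathcal W$ of the functions that ignore at least one coordinate.

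Suppose that $\sigma$ uses a set $A$ of at most $m+1$ rooms, the others having very negative biases. We claim that $-e_{\sigma(\cdot)}\in\mathcal C$.

Draw the biases in $A$ uniformly from the simplex $\{b_k\ge-T,\ \sum_Ab_k=0\}$, keeping the other biases low enough never to win. For $h$ small compared with $T$, the probability that $k$ maximizes $b+h$ is proportional to the volume of
$$\Big\{b:\ \sum_Ab_j=0,\quad -T\le b_j\le b_k+h_k-h_j\ \text{ for }j\in A\setminus k\Big\}.$$
At $h=0$, the coordinates $(b_j+T)/(b_k+T)$ map this polytope projectively onto a cube, so it is simple. Under small parallel displacements of its facets, the volume of a simple polytope is a polynomial of degree at most its dimension [16, Sec. 5.1]. The choice probabilities are therefore polynomials in $h$ of degree at most $m$.

Take $T$ large and substitute $h_k=\sum_pw_p\delta_{x_p,k}$. Each term either ignores a coordinate or is a multiple of $w_1\cdots w_m$, with every weight to the first power. Averaging with the same mixture after reversing the sign of $w_1$ cancels the latter terms. The result lies in $\mathcal W$, and it is a mixture in which $\sigma$ has positive weight. Hence $-e_{\sigma(\cdot)}\in\mathcal C+\mathcal W=\mathcal C$, as claimed.

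Now fix $v\in[K]^m$ and a room $l$, and let $A=\{v_1,\dots,v_m,l\}$. Choose negative, rationally independent weights, and biases that give the fields
$$\sum_pw_p(\delta_{x_p,k}-\delta_{v_p,k}),\qquad k\in A .$$
At $x=v$ they all vanish. At $x\ne v$ their sum is nonnegative and they do not all vanish, so their maximum is positive. Comparing coefficients shows that two of the fields can be equal only if both vanish. The maximum at $x\ne v$ is therefore unique.

Raising either $b_l$ or $b_{v_1}$ slightly gives two biased perceptrons that can differ only at $v$. By the claim, $\pm\delta_{x,v}(e_l-e_{v_1})\in\mathcal C$. These functions span all functions into $V$. ∎

*Proof of Theorem 3.* By giving zero weight to fewer than $K$ of the oldest symbols, we may assume that $K$ divides $M$. The final estimate leaves room for this loss. We use the circular tape again, with the head at position $t\bmod M$ in round $t$. In that round we call room $j+t\bmod K$ *group $j$*. Offsets and answers refer to groups.

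*The tape.* Put $\zeta=M^{-1/5}$. Make each position, independently, a *clock* position with probability $\zeta$, a *reference* position with probability $\zeta$, and a *data* position otherwise. A clock position $p$ holds the symbol $p\bmod K$. All other positions hold independent uniform symbols.

Let $Z_{r,k}$ be the set of reference positions $p\equiv r\pmod K$ that hold $k$. Call the tape *regular* if, for all $r,k$ and all shifts $s\not\equiv0\pmod M$, the unique most frequent symbol on $Z_{r,k}+s$ is $r+s\bmod K$.

The number of symbols $l$ on $Z_{r,k}+s$ has mean
$$\frac{M\zeta}{K^2}\Big(\frac{1-\zeta}K+\zeta\,\mathbf 1\{l\equiv r+s\}\Big).$$
Changing one position changes this number by at most two. By the bounded differences inequality, the tape is irregular with probability at most $CMe^{-cM\zeta^4}=CMe^{-cM^{1/5}}$.

The last data position serves as a flag. Let $n$ be the number of other data positions. During the first $M$ rounds, these $n$ positions will be overwritten by the announcements of the search, and the flag will be increased by one modulo $K$. All other symbols will be copied.

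Each answer word $y\in[K]^n$ thus determines $M+1$ successive tapes. Call $y$ *exceptional* if one of them is irregular. For uniformly random $y$, each of these tapes has the same law as the initial tape. For large $M$ we can therefore fix the kinds of the positions and the initial tape so that $n\ge M-3M^{4/5}$ and at most $K^n/M$ words are exceptional. This tape is the initial history.

*The offsets.* Let $L=L(K,\eta)$ be large, and put $\lambda=2L\sqrt N\rho^{-n}$. We prescribe an offset for each head position and each content of the data positions. In the following, $j$ is the group whose room is the symbol to be written.

- While the flag has its initial value, copy clock and reference symbols with the offset $-9L\sqrt Ne_j$.
- While the flag has its initial value, use $\lambda u_{y'}$ at an answer position, where $y'$ consists of the answers recorded before it.
- Change the flag, and afterwards copy every symbol, with $\lambda u_y-9C_0\lambda e_j$, where $y$ is the recorded word.

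Every prescribed offset is $\sqrt N$ times a vector that does not depend on $N$.

*The weights.* Index the history by $i=0,\dots,M-1$, so that input $i$ reads position $t+i$ in round $t$. For a head position $\varphi$ and a group $j$, define a weight vector $G_{\varphi,j}$ as follows. With $r=\varphi+j\bmod K$, input $i$ has weight $1/|Z_{r,k}|$ if $\varphi+i\in Z_{r,k}$ for some $k$. All other weights vanish.

With the head at $\varphi$, all fields of $G_{\varphi,j}$ equal one. With the head anywhere else on a regular tape, group $j$ has the strictly largest field.

With the head at $\varphi$, any biased perceptron $\sigma$ on the data positions has the form (1): place its bias $b_k$ on an input that reads a reference symbol $k$. Now add a large multiple of $G_{\varphi,j}$. The resulting perceptron follows $\sigma$ when the head is at $\varphi$, and enters group $j$ at every other head position on every regular tape. A constant $\sigma$ gives, in particular, a *basic* perceptron that always enters group $j$.

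For each $\varphi$, use Lemma 5 to write the prescribed offsets, expressed in room labels, as $\sqrt N\sum_\alpha c_{\varphi,\alpha}e_{\sigma_{\varphi,\alpha}}$. Give the perceptron built from $\sigma_{\varphi,\alpha}$ and $G_{\varphi,j}$ the probability $c_{\varphi,\alpha}/(K\sqrt N)$. Divide the remaining probability equally among the $K$ basic perceptrons. On regular tapes the mean occupation is then exactly the prescribed offset, as an element of $V$.

*The game.* Let $-\theta\in V$ be the vector of the numbers of basic players in the groups. As $N\to\infty$, $\theta/\sqrt N$ tends to a nondegenerate Gaussian vector in $V$, whose law depends only on $K$. Thus $\|\theta\|<L\sqrt N$ outside probability $\eta$.

The finitely many other types have counts with standard deviation $O(N^{1/4})$. With probability tending to one, the occupation therefore differs from $u-\theta$ by at most $\lambda$ on all regular tapes, where $u$ is the prescribed offset. In particular (6) and (7) apply.

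The limiting probability that $\theta$ lies within $C_0\lambda$ of $\lambda u_y$ for some exceptional $y$ is at most
$$C\,\frac{K^n}M\,(L\rho^{-n})^d=\frac{CL^d}M .$$
For large $M$ this is less than $\eta$, and we exclude the event.

The game then never meets an irregular tape. Otherwise, the answers up to the first such tape could be completed by exact answers to an exceptional word obeying (2), contrary to Lemma 2.

After $M$ rounds the tape records a word $y$ with $\|\lambda u_y-\theta\|\le C_0\lambda$. By (7) it is copied forever, with
$$\Delta\le11C_0\lambda=22C_0L\sqrt N\,K^{-n/(K-1)} .$$
For large $M$ this is below the stated bound. ∎

## IX. Summary and outlook

For frozen players with independent, identically distributed tables, the attainable coordination is governed by the single parameter $\Lambda$. Random inputs give no gain over guessing, whereas the true history can reduce the volatility exponentially in $M$. The perceptrons of [3] attain the optimal exponent for $N\to\infty$ from a prescribed initial history. This is consistent with the formulas of [3], which concern random inputs and $M>N$. It shows that the insensitivity to $M$ and to the history observed there does not hold for all weight distributions.

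Two questions remain. The first is whether perceptrons can match general tables in full: up to a constant factor, from arbitrary initial histories, and with $M$ of order $\log N$.

The second concerns incentives. In the perfectly coordinated state no player gains in the current round by changing rooms. The search that leads to it, however, is designed for the common good. It is open whether selfish adaptation can produce a population that uses its history this efficiently.

## References

[1] D. Challet and Y.-C. Zhang, Physica A **246**, 407 (1997).

[2] R. Savit, R. Manuca and R. Riolo, Phys. Rev. Lett. **82**, 2203 (1999).

[3] L. Ein-Dor, R. Metzler, I. Kanter and W. Kinzel, *Multi-choice minority game*, arXiv:cond-mat/0005216.

[4] A. Cavagna, *Irrelevance of memory in the minority game*, arXiv:cond-mat/9812215.

[5] D. Challet and M. Marsili, *Relevance of memory in minority games*, arXiv:cond-mat/0004196.

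[6] A. C. C. Coolen, *Generating functional analysis of minority games with real market histories*, arXiv:cond-mat/0410335.

[7] G. Reents, R. Metzler and W. Kinzel, Physica A **299**, 253 (2001).

[8] D. Dhar, V. Sasidevan and B. K. Chakrabarti, arXiv:1102.4230.

[9] H. Rajpal and D. Dhar, *Achieving perfect coordination amongst agents in the co-action minority game*, arXiv:1802.06770.

[10] J. Mykkeltveit, J. Combin. Theory B **13**, 40 (1972).

[11] H. Zhang and V. Conitzer, *Learning the valuations of a k-demand agent*, PMLR **119**, 11066 (2020).

[12] N. Carlini et al., *Stealing part of a production language model*, arXiv:2403.06634.

[13] E. N. Gilbert, IRE Trans. Inform. Theory **6**, 470 (1960).

[14] E. W. Dijkstra, Commun. ACM **17**, 643 (1974).

[15] J. Renault, M. Scarsini and T. Tomala, *A minority game with bounded recall*, Math. Oper. Res. **32**, 873 (2007).

[16] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. (Cambridge University Press, 2014).
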